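# A short proof of strong convergence for variational inequalities and fixed points of a pointwise convergent family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Bunyawat and Suantai (Fixed Point Theory Appl 2011:47) proved that a projected viscosity iteration in a Hilbert space converges strongly to a common fixed point of countably many nonexpansive mappings which also solves a variational inequality for a $\beta$-inverse strongly monotone mapping. We give a short, self-contained proof. One recursive inequality bounds the error in terms of a barycenter of the iterates, and this barycenter is shown to be a common solution. The usual proof of asymptotic regularity is not needed.

We keep their conditions on the viscosity parameters, which tend to zero, have divergent sum and have bounded variation. Two other hypotheses are weakened. The mappings need only converge pointwise to a mapping whose fixed points are exactly their common fixed points, and the step sizes may vary arbitrarily in a compact subinterval of $(0,2\beta)$.

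**Mathematics Subject Classification:** 47H09, 47H10, 47J25

**Keywords:** nonexpansive mapping, variational inequality, inverse strongly monotone mapping, viscosity approximation, Banach limit

## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction with coefficient* $\alpha\in(0,1)$ if it is $\alpha$-Lipschitz. We write $F(T)$ for the fixed point set of $T$. A bounded linear operator $A$ is *strongly positive with coefficient* $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$. For $\beta>0$, we call $B:C\to H$ *$\beta$-inverse strongly monotone* if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2\qquad(x,y\in C).$$
Such a mapping is monotone and Lipschitz. Its variational inequality has the solution set
$$VI(C,B)=\{p\in C:\langle Bp,y-p\rangle\ge0\text{ for all }y\in C\}.$$

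The methods considered here descend from Halpern's iteration [1],
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\tag{1.1}$$
where $T:C\to C$ is nonexpansive and has a fixed point. Wittmann [2] obtained strong convergence under the conditions
$$\text{(C1) }\ \alpha_n\to0,\qquad\text{(C2) }\ \sum_n\alpha_n=\infty,\qquad\text{(C3) }\ \sum_n|\alpha_{n+1}-\alpha_n|<\infty.$$
Moudafi [3] replaced $u$ by $f(x_n)$ for a contraction $f$. Marino and Xu [4] added a strongly positive operator:
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.\tag{1.2}$$
Klin-eam and Suantai [5] combined (1.2) with a projected step for $B$.

Aoyama, Kimura, Takahashi and Toyoda [6] extended (1.1) to sequences $\{T_n\}$ such that
$$\sum_n\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }D\subset C.\tag{1.3}$$
The pair $(\{T_n\},T)$ is said to satisfy the *AKTT-condition* if (1.3) holds and
$$T_nx\to Tx\ \text{ for every }x\in C,\qquad F(T)=\bigcap_{n\ge1}F(T_n).\tag{P}$$

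Bunyawat and Suantai [7] studied the scheme
$$x_{n+1}=P_C\bigl(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_nP_C(x_n-\lambda_nBx_n)\bigr),\qquad x_0\in C,\tag{1.4}$$
where $P_C$ is the metric projection, $\|A\|=1$, $0<\gamma<\bar\gamma/\alpha$ and $\lambda_n\in[a,b]\subset(0,2\beta)$. They proved strong convergence to a point of $\bigcap_nF(T_n)\cap VI(C,B)$, assuming that this set is nonempty and that (C1)–(C3), the AKTT-condition and
$$\text{(C4) }\ \sum_n|\lambda_{n+1}-\lambda_n|<\infty$$
hold.

Their proof follows the pattern that is standard even for (1.1); see [8, Theorem 30.1]. A first recursion gives asymptotic regularity, $\|x_{n+1}-x_n\|\to0$. From this, several residuals are shown to vanish. Weak cluster points are then identified, in [7] by demiclosedness and maximal monotonicity, and a second recursion gives convergence.

Two ways of shortening such proofs are known. Suzuki [9] and Aoyama and Kimura [10] reduce viscosity and steepest descent schemes to Halpern's scheme. Here that would leave the difficulty in the theorem of [6], which again rests on asymptotic regularity. For strongly nonexpansive sequences the variation conditions can be avoided [11], but the mappings in (1.4) need not form such a sequence.

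In this paper we omit the first recursion altogether. Solving the second one produces weighted averages of the iterates, and (C1)–(C3) make these averages asymptotically invariant under the shift $n\mapsto n+1$. It is then enough to show that a single point, a barycenter of $\{x_n\}$, is a common solution. Since two different steps of (1.4) are never compared, neither (1.3) nor (C4) is used. The only outside tools are the metric projection, the contraction principle, the Riesz representation theorem and limits along an ultrafilter.

Several ingredients are classical. Obtaining a fixed point as a barycenter is Takahashi's argument [12] from nonlinear ergodic theory, and the link between weights of small variation and Banach limits goes back to Lorentz [13]. Shioji and Takahashi [14] applied Banach limits to (1.1), using asymptotic regularity to pass from Banach limits to an upper limit. The step that we have not found in earlier work is to build the Banach limit from the error recursion itself (Lemma 2.3), which makes that passage unnecessary.

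## 2 Preliminaries

The projection $y=P_Cx$ is the unique point of $C$ with
$$\langle x-y,y-z\rangle\ge0\qquad(z\in C).\tag{2.1}$$
Adding two such inequalities gives
$$\|P_Cx-P_Cx'\|^2\le\langle x-x',P_Cx-P_Cx'\rangle,\tag{2.2}$$
so $P_C$ is nonexpansive. The next two lemmas are standard, the first being due to Minty [15].

**Lemma 2.1** *If $B:C\to H$ is monotone and continuous, then*
$$VI(C,B)=\{p\in C:\langle Bz,p-z\rangle\le0\text{ for all }z\in C\}.$$
*In particular, $VI(C,B)$ is closed and convex.*

*Proof.* If $p\in VI(C,B)$, then $\langle Bz,z-p\rangle\ge\langle Bp,z-p\rangle\ge0$. For the converse, take $z=p+s(y-p)$ with $y\in C$, divide by $s$ and let $s\downarrow0$. ∎

Every $T:C\to C$ satisfies $F(T)=VI(C,I-T)$, as the test point $y=Tp$ shows. Hence $F(T)$ is closed and convex when $T$ is nonexpansive.

**Lemma 2.2** *Let $B:C\to H$ be $\beta$-inverse strongly monotone, let $x,z\in C$ and $\lambda>0$, and put $y=P_C(x-\lambda Bx)$. Then*
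$$\Bigl(1-\frac{\lambda}{2\beta}\Bigr)\|x-y\|^2+2\lambda\langle Bz,y-z\rangle\le\|x-z\|^2-\|y-z\|^2.$$

*Proof.* By (2.1),
$$\|x-z\|^2-\|y-z\|^2-\|x-y\|^2=2\langle x-y,y-z\rangle\ge2\lambda\langle Bx,y-z\rangle.$$
Now write $Bx=Bz+h$ and use $\langle h,y-z\rangle\ge\beta\|h\|^2-\|h\|\|x-y\|\ge-\|x-y\|^2/(4\beta)$. ∎

A *Banach limit* is a positive linear functional $\mu$ on $\ell^\infty$ such that $\mu(1)=1$ and $\mu_n(u_{n+1})=\mu_n(u_n)$. Here $\mu_n(u_n)$ denotes its value at $\{u_n\}$. It agrees with the ordinary limit on convergent sequences.

For a bounded sequence $\{x_n\}\subset C$, the Riesz theorem gives a point $p$, its *barycenter*, such that $\langle p,h\rangle=\mu_n\langle x_n,h\rangle$ for all $h\in H$. Expanding the square gives
$$\mu_n\|x_n-z\|^2=\mu_n\|x_n-p\|^2+\|p-z\|^2\qquad(z\in H).\tag{2.3}$$
Since $\|x_n-P_Cp\|\le\|x_n-p\|$, the choice $z=P_Cp$ shows that $p\in C$.

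**Lemma 2.3** *Let $\{t_n\}\subset(0,1)$ satisfy (C1)–(C3), and let $\{s_n\}$ and $\{r_n\}$ be bounded real sequences with*
$$s_{n+1}\le(1-t_n)s_n+t_nr_n\qquad(n\ge0).$$
*Then $\limsup_ns_n\le\mu_n(r_n)$ for some Banach limit $\mu$.*

*Proof.* By (C2), $Q_n=\prod_{k<n}(1-t_k)^{-1}$ increases to $\infty$. Put $w_n=Q_{n+1}-Q_n=t_nQ_{n+1}$. Choose a free ultrafilter $\mathcal U$ along which $s_N\to\limsup_ns_n$, and define
$$\mu_n(u_n)=\lim_{N\to\mathcal U}\frac1{Q_N}\sum_{n<N}w_nu_n .$$
This functional is linear and positive, and $\mu(1)=1$. The hypothesis reads $Q_{n+1}s_{n+1}-Q_ns_n\le w_nr_n$. Summing over $n<N$ and dividing by $Q_N$ gives $\limsup_ns_n\le\mu_n(r_n)$.

To check shift invariance, let $0\le u_n\le1$. Since $w_{n-1}-w_n\le Q_n|t_{n-1}-t_n|$,
$$\begin{aligned}\frac1{Q_N}\sum_{n<N}w_n(u_{n+1}-u_n)&=\frac1{Q_N}\Bigl(w_{N-1}u_N-w_0u_0+\sum_{n=1}^{N-1}(w_{n-1}-w_n)u_n\Bigr)\\&\le t_{N-1}+\sum_{n=1}^{N-1}\frac{Q_n}{Q_N}|t_{n-1}-t_n|.\end{aligned}$$
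The right side tends to $0$ by (C1), (C3) and dominated convergence. Thus $\mu_n(u_{n+1})\le\mu_n(u_n)$. Replacing $u_n$ by $1-u_n$ gives equality, and such sequences span $\ell^\infty$. ∎

## 3 Main results

The following theorem contains the main theorem of [7].

**Theorem 3.1** *Let $B:C\to H$ be $\beta$-inverse strongly monotone, let $A$ be a strongly positive bounded linear operator on $H$ with coefficient $\bar\gamma$, let $f:C\to H$ be a contraction with coefficient $\alpha$, and let $0<\gamma<\bar\gamma/\alpha$. Let $T_n:C\to C$ be nonexpansive mappings satisfying (P), with*
$$F=\bigcap_{n\ge1}F(T_n)\cap VI(C,B)\neq\emptyset.$$
*Assume that $\{\alpha_n\}\subset(0,1)$ satisfies (C1)–(C3) and that $\{\lambda_n\}\subset[a,b]\subset(0,2\beta)$. Then the sequence (1.4) converges strongly to the unique $q\in F$ such that*
$$\langle(\gamma f-A)q,p-q\rangle\le0\qquad(p\in F).\tag{3.1}$$
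*Equivalently, $q=P_F(\gamma f+I-A)q$.*

*Proof.* We first define $q$. Put $\tau=(\bar\gamma-\gamma\alpha)/2>0$. For small $s>0$,
$$\|I-sA\|\le(1-2s\bar\gamma+s^2\|A\|^2)^{1/2}=1-s\bar\gamma+O(s^2),$$
and therefore
$$s\gamma\alpha+\|I-sA\|\le1-\tau s.\tag{3.2}$$
The set $F$ is closed and convex by Lemma 2.1 and the observation after it. For every $s>0$, (2.1) shows that the solutions of (3.1) are the fixed points of $P_F(s\gamma f+I-sA)$ in $F$. For small $s$ this mapping is a contraction by (3.2). So $q$ exists and is unique, and $s=1$ gives the stated formula.

After discarding finitely many steps, we may assume for all $n$ that $T_nq=q$, that $t_n=\tau\alpha_n<1$, and that (3.2) holds with $s=\alpha_n$. Set
$$y_n=P_C(x_n-\lambda_nBx_n),\qquad d_n=\|x_n-q\|,\qquad v=\gamma f(q)-Aq,\qquad c=1-\frac b{2\beta}>0.$$

Next, we bound the error in terms of a barycenter. Since $\langle Bq,y_n-q\rangle\ge0$, Lemma 2.2 gives
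$$c\|x_n-y_n\|^2\le\|x_n-q\|^2-\|y_n-q\|^2.\tag{3.3}$$
In particular, $\|T_ny_n-q\|\le\|y_n-q\|\le d_n$. We have $x_{n+1}=P_C(q+e_n+\alpha_nv)$, where
$$e_n=\alpha_n\gamma\bigl(f(x_n)-f(q)\bigr)+(I-\alpha_nA)(T_ny_n-q),$$
and $\|e_n\|\le(1-t_n)d_n$ by (3.2). Hence (2.2) yields
$$d_{n+1}^2\le(1-t_n)d_nd_{n+1}+\alpha_n\langle v,x_{n+1}-q\rangle.\tag{3.4}$$
It follows that $d_{n+1}\le(1-t_n)d_n+t_n\|v\|/\tau$, so $d_n\le\max\{d_0,\|v\|/\tau\}$. Thus $\{x_n\}$, $\{y_n\}$, $\{T_ny_n\}$ and $\{f(x_n)\}$ are bounded. Using $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$ in (3.4), we also get
$$d_{n+1}^2\le(1-t_n)d_n^2+t_n\,\frac2\tau\langle v,x_{n+1}-q\rangle.$$
Lemma 2.3 now provides a Banach limit $\mu$ such that
$$\limsup_n\|x_n-q\|^2\le\frac2\tau\,\mu_n\langle v,x_{n+1}-q\rangle=\frac2\tau\langle v,p-q\rangle,\tag{3.5}$$
where $p\in C$ is the barycenter of $\{x_n\}$ for $\mu$.

Finally, we show that $p\in F$. For each fixed $z\in C$, the triangle inequality through $T_ny_n$ and $T_nz$ gives
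$$\|x_{n+1}-Tz\|\le\alpha_n\|\gamma f(x_n)-AT_ny_n\|+\|y_n-z\|+\|T_nz-Tz\|=\|y_n-z\|+o(1).$$
Squaring and using the shift invariance of $\mu$, we obtain
$$\mu_n\|x_n-Tz\|^2\le\mu_n\|y_n-z\|^2\qquad(z\in C).\tag{3.6}$$
For $z=q$, this and (3.3) give $\mu_n\|x_n-y_n\|^2=0$. So $\mu_n\|x_n-y_n\|=0$ by the Cauchy–Schwarz inequality. By boundedness, each $z\in C$ has a constant $K_z$ with
$$\bigl|\|x_n-z\|^2-\|y_n-z\|^2\bigr|\le K_z\|x_n-y_n\|.\tag{3.7}$$
Taking $z=p$ in (3.6) and (3.7) gives $\mu_n\|x_n-Tp\|^2\le\mu_n\|x_n-p\|^2$. Hence $Tp=p$ by (2.3), and $p\in\bigcap_nF(T_n)$ by (P).

For any $z\in C$, Lemma 2.2 and (3.7) give $\langle Bz,y_n-z\rangle\le K_z\|x_n-y_n\|/(2a)$. Therefore
$$\langle Bz,p-z\rangle=\mu_n\langle Bz,x_n-z\rangle\le\Bigl(\|Bz\|+\frac{K_z}{2a}\Bigr)\mu_n\|x_n-y_n\|=0,$$
and $p\in VI(C,B)$ by Lemma 2.1. Thus $p\in F$. By (3.1), the right side of (3.5) is at most $0$, and so $x_n\to q$. ∎

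**Corollary 3.2** (Bunyawat and Suantai [7, Theorem 3.1]) *Let $B$, $A$, $f$ and $\gamma$ be as in Theorem 3.1, with $\|A\|=1$ and $f(C)\subset C$. Let $T_n:C\to C$ be nonexpansive, let $(\{T_n\},T)$ satisfy the AKTT-condition, and let $F\ne\emptyset$. If $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset[a,b]\subset(0,2\beta)$ satisfy (C1)–(C4), then (1.4) converges strongly to $q=P_F(\gamma f+I-A)q$, which solves (3.1).*

*Proof.* The AKTT-condition for the pair $(\{T_n\},T)$ includes (P). ∎

**Remark 3.3** Condition (P) is strictly weaker than the AKTT-condition. On $C=\ell^2$, the mappings $T_nx=-(x^{(1)},\dots,x^{(n)},0,0,\dots)$ satisfy (P) with $T=-I$. Yet every term of (1.3) equals $1$ when $D$ is the unit ball.

**Remark 3.4** We have not assumed that $A$ is self-adjoint. This is why (3.2) replaces the estimate $\|I-sA\|\le1-s\bar\gamma$ used in [4, 7]. That estimate fails for the rotation of the plane through $\pi/3$, for which $\|A\|=\|I-A\|=1$ and $\bar\gamma=1/2$.

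## 4 Applications

The applications in [7] carry over to the hypotheses of Theorem 3.1. For $0\le k<1$, a mapping $S:C\to C$ is *$k$-strictly pseudocontractive* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$
Expanding the left side shows that this holds exactly when $I-S$ is $\frac{1-k}2$-inverse strongly monotone. In this section $A$, $f$, $\gamma$ and $\{\alpha_n\}$ are as in Theorem 3.1.

**Theorem 4.1** *Let $T_n:C\to C$ be nonexpansive mappings satisfying (P), let $S:C\to C$ be $k$-strictly pseudocontractive, and suppose that $F=\bigcap_{n\ge1}F(T_n)\cap F(S)\ne\emptyset$. If $x_0\in C$ and $\{\lambda_n\}\subset[a,b]\subset(0,1-k)$, then*
$$x_{n+1}=P_C\bigl(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_n((1-\lambda_n)x_n+\lambda_nSx_n)\bigr)$$
*converges strongly to the unique solution $q\in F$ of (3.1).*

*Proof.* For $B=I-S$ we have $VI(C,B)=F(S)$, and $x_n-\lambda_nBx_n=(1-\lambda_n)x_n+\lambda_nSx_n$ already lies in $C$. So Theorem 3.1 applies with $\beta=(1-k)/2$. ∎

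**Corollary 4.2** *Let $B$ and $\{\lambda_n\}$ be as in Theorem 3.1. Let $T_n:C\to C$ be $k$-strictly pseudocontractive for a common $k$, and assume (P) and $F=\bigcap_{n\ge1}F(T_n)\cap VI(C,B)\ne\emptyset$. Fix $\theta\in[k,1)$ and put $S_n=\theta I+(1-\theta)T_n$. Then the sequence (1.4), with $S_n$ in place of $T_n$, converges strongly to the unique solution $q\in F$ of (3.1).*

*Proof.* With $h=(I-T_n)x-(I-T_n)y$, inverse strong monotonicity gives
$$\|S_nx-S_ny\|^2=\|x-y-(1-\theta)h\|^2\le\|x-y\|^2-(1-\theta)(\theta-k)\|h\|^2.$$
Thus $S_n$ is nonexpansive. Also $F(S_n)=F(T_n)$, and $\{S_n\}$ satisfies (P) with limit $\theta I+(1-\theta)T$. Theorem 3.1 now applies. ∎
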